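\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\simp}{\mathcal{P}^{\circ}(\X)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\widehat{\mathcal{R}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Separable log-partition decompositions: a short proof]{A short proof of the uniqueness of exact separable log-partition decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62B11; Secondary 94A17, 39B62, 62F15}

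\keywords{Kullback--Leibler divergence; log-partition function; variational free energy; envelope argument}

\begin{abstract}
For strictly positive probability distributions $p,Q$ on a finite set $\X$ and a vector $u\in\R^{\X}$, put $\Psi_{p}(u)=\log\sum_{x}p(x)e^{u(x)}$. Rubin proved that if a real function $A(Q,p)+B(Q,u)$ is everywhere at least $-\Psi_{p}(u)$, with equality when $Q\propto pe^{u}$, then it equals $D(Q\,\|\,p)-\E_{Q}[u]$, and its summands are determined up to a function of $Q$. We give a shorter proof of the full theorem, again with no regularity assumed of $A$ or $B$. One subtraction cancels $A$ and traps $B(Q,\cdot)$ between two smooth functions that touch at any prescribed point with gradient $-Q$. This determines $B$, and one substitution then determines $A$. No reduction to the known solution, normalization of log-weights, second-order estimate, or telescoping sum is needed.
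\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $p$ and $Q$ be strictly positive probability distributions on a finite set $\X$, and let $u\in\R^{\X}$. Write $\Psi_{p}(u)$ for the logarithm of the total mass of $pe^{u}$, and $\pi_{p,u}$ for the distribution proportional to $pe^{u}$. With $D$ the Kullback--Leibler divergence, the variational free energy
\begin{equation}\label{eq:F}
F(Q;p,u)=D(Q\,\|\,p)-\E_{Q}[u]
\end{equation}
obeys the classical identity
\begin{equation}\label{eq:identity}
\Psi_{p}(u)+F(Q;p,u)=D(Q\,\|\,\pi_{p,u}).
\end{equation}
Mean-field theory and variational inference both rest on the resulting bound $F\ge-\Psi_{p}(u)$; see \cite{WainwrightJordan}.

Thus $F$ bounds $-\Psi_{p}(u)$ from above, it attains the bound at $Q=\pi_{p,u}$, and it is the sum of a term free of $u$ and a term free of $p$. Rubin \cite[Theorem 4.2]{Rubin} showed that no other real function has these three properties, however irregular its terms may be. We restate his result as Theorem~\ref{thm:main} and give a simpler proof.

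Suppose that $A(Q,p)+B(Q,u)$ has the three properties. Given $Q$ and $u$, choose $p$ with $\pi_{p,u}=Q$. Then $u$ minimizes $B(Q,\cdot)+\Psi_{p}$, so a differentiable $B(Q,\cdot)$ would have gradient $-\nabla\Psi_{p}(u)=-Q$ at every $u$, and would be affine. The only obstacle is that differentiability is not assumed. But the minimizing property bounds the increment of $B(Q,\cdot)$ between any two points, and reading that bound in both directions proves the missing differentiability.

\subsection*{Relation to prior work}
The closest work is \cite{Rubin}, which contains the only earlier proof known to us. The two substitutions $p\propto Qe^{-u}$ and $u=\log Q-\log p$ are taken from it, and our inequality \eqref{eq:squeeze} becomes its inequality (7) on adding $\E_{Q}[v]$ throughout. Our contribution is to reach that inequality directly from the hypotheses and to read the gradient of $B$ off it. Remark~\ref{rem:comparison} lists the steps this removes.

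Obtaining a derivative from two opposite optimality inequalities is an old idea. It is the envelope argument of mechanism design, for which see Myerson \cite{Myerson} and Milgrom and Segal \cite{MilgromSegal}. Uniqueness of Kantorovich potentials in optimal transport is likewise proved by identifying their gradients \cite{StaudtHundrieserMunk}. For fixed $Q$, the functions $-A$ and $-B$ play the part of such potentials for the cost $\Psi_{p}(u)$. When $B=-\E_{Q}[u]$ is prescribed, only our last substitution is needed, and that case also appears in Sklaviadis et al.\ \cite[Appendix A]{Sklaviadis}. Our proof invokes no result from any of these papers.

\subsection*{Organization}
Sections~\ref{sec:setting}--\ref{sec:hypotheses} give the notation, identity \eqref{eq:identity}, and the statement. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:sharpness} explains why it must use targets arbitrarily close to $Q$. Section~\ref{sec:discussion} compares the two proofs, and carries ours over to exponentially integrable log-weights and to positive definite density matrices.

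\section{Setting}\label{sec:setting}

We keep the notation of \cite{Rubin}. The set $\X$ is finite with at least two points, and $\simp$ is the set of strictly positive probability distributions on it. Products, exponentials and logarithms of vectors are taken coordinatewise, and $\E_{Q}[f]=\sum_{x}Q(x)f(x)$. For $p,Q\in\simp$ and a \emph{log-weight} $u\in\R^{\X}$, set
\[
\Psi_{p}(u)=\log\E_{p}[e^{u}],\qquad
\pi_{p,u}=p\,e^{u-\Psi_{p}(u)},\qquad
D(Q\,\|\,p)=\E_{Q}[\log Q-\log p].
\]
The distribution $\pi_{p,u}\in\simp$ is the \emph{target} of the pair $(p,u)$.

\section{The decomposition identity}\label{sec:decomposition}

The proof uses \eqref{eq:identity} only in its last line, after the functional has been identified.

\begin{proposition}\label{prop:identity}
Identity \eqref{eq:identity} holds for all $p,Q\in\simp$ and $u\in\R^{\X}$.
\end{proposition}

\begin{proof}
Apply $\E_{Q}$ to $\log Q-\log\pi_{p,u}=(\log Q-\log p)-u+\Psi_{p}(u)$.
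\end{proof}

\section{Hypotheses and statement}\label{sec:hypotheses}

\begin{definition}[Gap]
The \emph{gap} of $G:\simp\times\simp\times\R^{\X}\to\R$ is
\[
\gap(Q;p,u)=\Psi_{p}(u)+G(Q;p,u).
\]
\end{definition}

Each of the following conditions is required for all $p,Q\in\simp$ and $u\in\R^{\X}$.

\begin{itemize}
\item[(S)] \textbf{Separability.} $G(Q;p,u)=A(Q,p)+B(Q,u)$, for some real functions $A$ and $B$.
\item[(N)] \textbf{Nonnegativity.} $\gap(Q;p,u)\ge0$.
\item[(T)] \textbf{Tightness at the target.} $\gap(\pi_{p,u};p,u)=0$.
\end{itemize}

\begin{theorem}[Rubin]\label{thm:main}
Assume (S), (N) and (T), and let $A,B$ be any functions as in (S). Then there is a function $a:\simp\to\R$ such that, for all $p,Q\in\simp$ and $u\in\R^{\X}$,
\[
A(Q,p)=D(Q\,\|\,p)+a(Q),\qquad B(Q,u)=-\E_{Q}[u]-a(Q).
\]
Consequently $G=F$ and $\gap(Q;p,u)=D(Q\,\|\,\pi_{p,u})$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

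\begin{proof}
Fix $Q\in\simp$ and put $a(Q)=-B(Q,0)$.

\smallskip
\emph{Step 1: the term $B$.} Given $u,v\in\R^{\X}$, take $p\in\simp$ proportional to $Qe^{-u}$, so that $\pi_{p,u}=Q$. By (T) and (N), $\gap(Q;p,u)=0\le\gap(Q;p,u+v)$. Cancelling $A(Q,p)$ leaves
\[
B(Q,u)-B(Q,u+v)\ \le\ \Psi_{p}(u+v)-\Psi_{p}(u)=\log\sum_{x}\pi_{p,u}(x)e^{v(x)}=\Psi_{Q}(v).
\]
The two ends do not involve $p$. Applying the inequality between them also to $(u+v,-v)$ in place of $(u,v)$, we get
\begin{equation}\label{eq:squeeze}
-\Psi_{Q}(v)\ \le\ B(Q,u+v)-B(Q,u)\ \le\ \Psi_{Q}(-v).
\end{equation}
The smooth function $\Psi_{Q}(v)=\log\sum_{x}Q(x)e^{v(x)}$ has value $0$ and gradient $Q$ at $v=0$, so both bounds are $-\E_{Q}[v]+o(\|v\|)$ as $v\to0$. By the definition of the derivative, $B(Q,\cdot)$ is differentiable at every $u$, with the constant gradient $-Q$. Hence $B(Q,u)=-\E_{Q}[u]-a(Q)$.

\smallskip
\emph{Step 2: the term $A$.} Given $p\in\simp$, take $u=\log Q-\log p$. Then $\Psi_{p}(u)=0$ and $\pi_{p,u}=Q$, so (T) reads
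\[
A(Q,p)=-B(Q,u)=D(Q\,\|\,p)+a(Q).
\]
Adding the formulas for $A$ and $B$ gives $G=F$, and \eqref{eq:identity} gives the gap.
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharpness}

Rubin shows that none of (S), (N), (T) can be dropped \cite[Examples 6.3--6.5]{Rubin}. The next example concerns the limit $v\to0$ in Step~1. It shows that the theorem fails if (N) is withheld near the target.

\begin{example}[(N) is needed arbitrarily close to the target]\label{ex:near}
Fix $\delta>0$ and distinct $x,y\in\X$. Write $\ell(f)=f(x)-f(y)$ and set
\[
G_{\delta}(Q;p,u)=F(Q;p,u)+\frac{\delta}{2}\Bigl(\sin\ell(u)-\sin\ell(\log Q-\log p)\Bigr).
\]
This function satisfies (S). If $Q=\pi_{p,u}$, then $u$ and $\log Q-\log p$ differ by a constant, so the added term vanishes and (T) holds. The added term is at most $\delta$ in absolute value, so by \eqref{eq:identity} the gap is nonnegative whenever $D(Q\,\|\,\pi_{p,u})\ge\delta$. Yet $G_{\delta}(Q;Q,u)\ne F(Q;Q,u)$ for every $Q$ when $\ell(u)=1$.

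Since $D$ is positive on pairs of distinct distributions, any given finite set of instances of (N) holds for $G_{\delta}$ once $\delta$ is small enough. So (S), (T) and finitely many instances of (N) never imply the conclusion, even at a single $Q$.
\end{example}

\section{Discussion}\label{sec:discussion}

\begin{remark}[Comparison with the original proof]\label{rem:comparison}
Steps 1--3 of \cite[Section 5]{Rubin} subtract the known solution from $A$ and $B$, show that the corrected $B$ ignores additive constants, and solve for the corrected $A$ in terms of it. They then obtain an increment bound with base point on the hypersurface $\{w:\E_{Q}[e^{-w}]=1\}$ and extend it to all base points. Here the first display of the proof replaces all of this. Because the two gaps share the same $p$, the term $A$ cancels and need not be solved for. Because $p$ is chosen from $u$, the base point is arbitrary from the start.

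Step 4 of \cite{Rubin} proves a quadratic bound on the centered log-moment-generating function, using Jensen's inequality, the inequality $\log y\le y-1$, and Taylor's theorem. It then sums this bound over a subdivision into $k$ parts and lets $k\to\infty$. Here only the first derivative of $\Psi_{Q}$ at the origin is used, and the passage from local to global is the calculus fact that a function with constant gradient is affine.
\end{remark}

\begin{remark}[Beyond finite $\X$]\label{rem:beyond}
Let $(\X,\mu)$ be a probability space. Let $L$ be a vector space of real measurable functions, modulo null sets, which contains the constants and satisfies $\int e^{u}\,d\mu<\infty$ for all $u\in L$. Theorem~\ref{thm:main} remains true when sums become integrals, $\R^{\X}$ becomes $L$, and $\simp$ becomes the set of positive probability densities with logarithm in $L$.

Indeed, both substitutions stay within these classes, so \eqref{eq:squeeze} holds as before. For $v\in L$ and $0<|t|\le1$, the quotient $|e^{tv}-1|/|t|$ is dominated by the $Q$-integrable function $e^{v}+e^{-v}$. Hence
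\begin{equation}\label{eq:directional}
\Psi_{Q}(tv)=t\,\E_{Q}[v]+o(t)\qquad(t\to0).
\end{equation}
Now \eqref{eq:squeeze} at $(sv,tv)$ shows that $s\mapsto B(Q,sv)$ has derivative $-\E_{Q}[v]$ at every real $s$. Thus $B(Q,v)=B(Q,0)-\E_{Q}[v]$, and Step~2 is unchanged. The choice $L=L^{\infty}(\mu)$ gives the bounded extension anticipated in \cite[Remark 7.4]{Rubin}.
\end{remark}

\begin{remark}[Density matrices]\label{rem:quantum}
Theorem~\ref{thm:main} also holds when $p,Q$ range over positive definite $n\times n$ matrices of trace one and $u$ over Hermitian matrices, with
\[
\Psi_{p}(u)=\log\Tr e^{\log p+u},\qquad
\pi_{p,u}=e^{\log p+u-\Psi_{p}(u)I},\qquad
\E_{Q}[u]=\Tr(Qu).
\]
Here $D(Q\,\|\,p)=\E_{Q}[\log Q-\log p]$ is the Umegaki relative entropy. In Step~1 take $p=\pi_{Q,-u}$. Then $\log p+u$ differs from $\log Q$ by a multiple of $I$, so $\pi_{p,u}=Q$ and $\Psi_{p}(u+v)-\Psi_{p}(u)=\Psi_{Q}(v)$. This gives \eqref{eq:squeeze}. The exponential series and cyclicity of the trace give $\frac{d}{dt}\big|_{t=0}\Tr e^{\log Q+tv}=\Tr(Qv)$, and hence \eqref{eq:directional}. The argument ends as in Remark~\ref{rem:beyond}.
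\end{remark}

\end{document}
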